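\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\Sep}{\mathrm{Sep}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\avg}{avg}

\title{An elementary lower bound for testing \\ quantum separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

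\begin{abstract}
  B\u{a}descu and O'Donnell showed that it takes $\Omega(d^2/\eps^2)$
  copies of a state on $\CC^d \otimes \CC^d$ to distinguish separable
  states from those at trace distance at least $\eps$ from separable,
  provided that $\eps = \Omega(1/\sqrt{d})$. We give a short,
  self-contained proof, which also removes this proviso: the bound holds
  for all $d \ge 2$ and $0 < \eps \le 1/2$.

  Our hard states are indexed by perfect matchings. Each one is far from
  separable by the Cauchy--Schwarz inequality, and a random one is hard
  to detect because two random matchings have few edges in common. The
  proof uses no representation theory, Haar measure, nets, or
  concentration inequalities.
\end{abstract}

\section{Introduction}

Two parties who each hold a $d$-dimensional quantum system, and who
communicate only classically, can prepare exactly the mixtures of product
states on $\CC^d \otimes \CC^d$. Such states are called \emph{separable},
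and all others are \emph{entangled}. This paper concerns the number of
copies needed for the following task:
\begin{quote}
  An unknown state $\varrho$ on $\CC^d \otimes \CC^d$ is promised to be
  either separable or at trace distance at least $\eps$ from every
  separable state. Determine which, with probability at least $2/3$, by
  making an arbitrary joint measurement on $n$ copies of $\varrho$.
\end{quote}
Tomography solves the task with $O(d^4/\eps^2)$
copies~\cite{HHJ+16,OW16}. The main theorem of B\u{a}descu and
O'Donnell~\cite[Theorem~4.3]{BO19} is a lower bound of
$\Omega(d^2/\eps^2)$, given for $C_0/\sqrt{d} \le \eps \le 1/2$, where
$C_0$ is a universal constant. We prove from first principles that
\[
  n > \frac{\lfloor d/2 \rfloor^2}{16\,\eps^2}
  \qquad \text{for all $d \ge 2$ and $0 < \eps \le 1/2$.}
\]

The simplification comes from changing the hard instance. Earlier proofs
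perturb the maximally mixed state. That state lies in the interior of the
separable set, and it takes work to show that a random perturbation leaves
the set. We start instead from a state on the boundary. Split
$[d] = \{1, \dotsc, d\}$ into halves $S$ and $T$, and take the uniform
mixture of the basis states indexed by $(S \times S) \cup (T \times T)$.
Then add a little coherence along a perfect matching between $S \times S$
and $T \times T$. The result is far from separable for \emph{every}
matching. Randomness is needed only to hide the matching from the tester,
and the analysis of that step amounts to counting the fixed points of a
random permutation.

\subsection{Previous work}

Montanaro and de Wolf~\cite{MdW16} obtained the bound $\Omega(d^2)$ for
constant $\eps$. The proof in~\cite{BO19} has two parts. The first is the
theorem of O'Donnell and Wright~\cite{OW15}, proved using representation
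theory, that $\Omega(d^2/\eps^2)$ copies are needed to distinguish the
maximally mixed state from a Haar-rotated state with eigenvalues
$(1 \pm 2\eps)/d^2$. The second shows that the rotated state is probably
$\Omega(\eps)$-far from separable. It combines a net of product states
from~\cite{AS17} with concentration on the sphere and a union bound, and
this is where $\eps = \Omega(1/\sqrt{d})$ is used. Some restriction is
unavoidable for that family, whose members are all separable once
$\eps \le 1/(2d)$~\cite{GB02}. (The separate results of~\cite{BO19} on
classical distributions are not treated here.)

O'Donnell and Wadhwa~\cite{OW25} greatly simplified the first part. They
use a quantum version of the Ingster--Suslina second moment method
(cf.~\cite{Pan08}), together with concentration of measure on the unitary
group. A variant with independent random signs, rescaled to keep the
states positive, appears in~\cite[Appendix~A]{DSW26}. The simplest earlier
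proof of the separability bound that we know of combines~\cite{OW25} with
the second part of~\cite{BO19}.

Our proof borrows three ideas. The second moment
identity~\eqref{eqn:second-moment} is a special case of the one
in~\cite{OW25}. Our hard states are noisy versions of the \emph{private
states} of Horodecki, Horodecki, Horodecki, and Oppenheim~\cite{HHHO09},
and inequality~\eqref{eqn:privacy} is a case of their bound on the
probability that a separable state passes a ``privacy test''; see
also~\cite[Lemma~10]{WTB17}. (Random private states were studied for other
purposes in~\cite{CFL18}, and the hidden shift states of~\cite{CW07} have
the same block form as ours.) Finally, the overlap of two random matchings
plays the same role in the classical problem of detecting a planted
matching; see~\cite[Section~4.3]{ABDL10} and~\cite[Appendix~C.1.3]{CPR26}.
Our contribution is to observe that private states built from a random
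matching are hard instances for separability testing, and that they make
both parts of the argument elementary. We prove each borrowed fact in the
form that we need.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and records two standard
calculations. Section~\ref{sec:test-sep} defines the hard states and
proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

Random variables are written in boldface. For $x \in \CC^d$ and
$S \subseteq [d]$, we write $x_S$ for the restriction of $x$ to the
coordinates in $S$, and $\norm{x}$ for the Euclidean norm.

\subsection{Random matchings}

Let $A$ and $B$ be sets of size $N$. We identify a perfect matching
between $A$ and $B$ with a bijection $\pi : A \to B$. The number of edges
shared by two matchings is
\[
  F(\pi, \tau) = |\{a \in A \mid \pi(a) = \tau(a)\}|.
\]

\begin{proposition}\label{prop:overlap}
  If $\bs\pi, \bs\tau : A \to B$ are independent uniformly random
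  bijections and $t \ge 0$, then
  $\E e^{t F(\bs\pi, \bs\tau)} \le \exp(e^t - 1)$.
\end{proposition}
\begin{proof}
  Let $s = e^t - 1 \ge 0$. By the binomial theorem,
  $(1+s)^{F(\pi,\tau)}$ is the sum of $s^{|J|}$ over all sets
  $J \subseteq A$ on which $\pi$ and $\tau$ agree. The random bijections
  agree on a given set of size $j$ with probability $(N-j)!/N!$. Hence,
  \[
    \E e^{t F(\bs\pi, \bs\tau)}
    = \sum_{j=0}^N \binom{N}{j} \frac{(N-j)!}{N!}\, s^j
    = \sum_{j=0}^N \frac{s^j}{j!}
    \le e^s. \qedhere
  \]
\end{proof}

\subsection{Quantum states and separability}

A \emph{state} is a positive semidefinite matrix of trace $1$. The
\emph{trace distance} $\dtr(\varrho, \sigma)$ is half the sum of the
absolute values of the eigenvalues of $\varrho - \sigma$. Since
$\varrho - \sigma$ has trace zero, this is also the sum of its positive
eigenvalues, and so
\begin{equation}\label{eqn:distinguish}
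  \tr(E\varrho) - \tr(E\sigma) \le \dtr(\varrho, \sigma)
  \qquad \text{whenever } 0 \le E \le I.
\end{equation}

\begin{definition}
  The set $\Sep$ of \emph{separable} states on $\CC^d \otimes \CC^d$ is
  the convex hull of the states $\ketbra{x \otimes y}{x \otimes y}$, where
  $x, y \in \CC^d$ are unit vectors. A state $\varrho$ is
  \emph{$\eps$-far from $\Sep$} if $\dtr(\varrho, \sigma) \ge \eps$ for
  all $\sigma \in \Sep$.
\end{definition}

\begin{proposition}\label{prop:purity}
  If a state $\omega$ is supported on the range of an orthogonal projector
  $Q$ of rank $D$, then $4\,\dtr(\omega, Q/D)^2 \le D \tr(\omega^2) - 1$.
\end{proposition}
\begin{proof}
  Let $\lambda_1, \dotsc, \lambda_D$ be the eigenvalues of $\omega$ on the
  range of $Q$; they sum to $1$. By Cauchy--Schwarz,
  \[
    \Big(\sum_i |\lambda_i - 1/D|\Big)^2
    \le D \sum_i (\lambda_i - 1/D)^2
    = D \sum_i \lambda_i^2 - 1. \qedhere
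  \]
\end{proof}

\subsection{The property testing framework}

We use the same model as~\cite{BO19}. An \emph{$n$-copy $\eps$-tester} for
separability is a measurement $\{E, I - E\}$ on
$(\CC^d \otimes \CC^d)^{\otimes n}$, with accepting outcome
$0 \le E \le I$, such that
\begin{align*}
  \tr(E \varrho^{\otimes n}) &\ge 2/3 \quad \text{for every } \varrho \in \Sep, \\
  \tr(E \varrho^{\otimes n}) &\le 1/3 \quad \text{for every $\varrho$ that is $\eps$-far from } \Sep.
\end{align*}

\section{Testing separability}\label{sec:test-sep}

Fix $d \ge 2$ and $0 < \eps \le 1/2$. Choose disjoint sets
$S, T \subset [d]$ of size $\lfloor d/2 \rfloor$, and put
\[
  A = S \times S, \qquad B = T \times T, \qquad
  N = |A| = |B| = \lfloor d/2 \rfloor^2.
\]
For $a = (i,j) \in [d]^2$, write $\ket{a} = \ket{i} \otimes \ket{j}$ for
the corresponding standard basis vector. Given a bijection
$\pi : A \to B$, let
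\[
  P = \sum_{a \in A \cup B} \ketbra{a}{a},
  \qquad
  X_\pi = \sum_{a \in A} \big( \ketbra{a}{\pi(a)} + \ketbra{\pi(a)}{a} \big).
\]
Thus $X_\pi$ is the adjacency matrix of the matching $\pi$. The tester will
have to distinguish
\[
  \varrho_0 = \frac{P}{2N}
  \qquad \text{from} \qquad
  \varrho_\pi = \frac{P + 2\eps X_\pi}{2N}.
\]

The state $\varrho_0$ is a mixture of standard basis states, so it is
separable. The $2N$ vectors $(\ket{a} \pm \ket{\pi(a)})/\sqrt{2}$, for
$a \in A$, form an orthonormal basis of the range of $P$, and $X_\pi$ acts
on them with eigenvalues $\pm 1$. Hence $\varrho_\pi$ is a state supported
on that range, where its eigenvalues are $(1 \pm 2\eps)/(2N)$. Since
$X_\pi$ has zero diagonal and $\tr(X_\pi X_\tau)$ counts each common edge
twice, we have, for all real $\alpha$ and $\beta$,
\begin{equation}\label{eqn:inner-product}
  \tr\big((P + \alpha X_\pi)(P + \beta X_\tau)\big)
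  = 2N + 2\alpha\beta\, F(\pi, \tau).
\end{equation}

The lower bound rests on two properties of this family.

\begin{lemma}\label{lem:far}
  For every bijection $\pi : A \to B$, the state $\varrho_\pi$ is
  $\eps$-far from $\Sep$.
\end{lemma}

\begin{lemma}\label{lem:close}
  Let $\omega = \E \varrho_{\bs\pi}^{\otimes n}$, where $\bs\pi : A \to B$
  is a uniformly random bijection. If $n \le N/(16\eps^2)$, then
  $\dtr(\omega, \varrho_0^{\otimes n}) < 1/3$.
\end{lemma}

\begin{theorem}\label{thm:main}
  Let $d \ge 2$ and $0 < \eps \le 1/2$. Every $n$-copy $\eps$-tester for
  separability on $\CC^d \otimes \CC^d$ has
  \[
    n > \frac{\lfloor d/2 \rfloor^2}{16\,\eps^2} \ge \frac{d^2}{144\,\eps^2}.
  \]
\end{theorem}
\begin{proof}
  Let $E$ be the accepting outcome. As $\varrho_0$ is separable,
  $\tr(E \varrho_0^{\otimes n}) \ge 2/3$. By Lemma~\ref{lem:far},
  $\tr(E \varrho_\pi^{\otimes n}) \le 1/3$ for every $\pi$, and so
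  $\tr(E\omega) \le 1/3$. Now~\eqref{eqn:distinguish} gives
  $\dtr(\omega, \varrho_0^{\otimes n}) \ge 1/3$, and Lemma~\ref{lem:close}
  forces $n > N/(16\eps^2)$. Finally, $\lfloor d/2 \rfloor \ge d/3$.
\end{proof}

We now prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:far}]
  Let $\Pi = (P + X_\pi)/2$, the projector onto the span of the vectors
  $(\ket{a} + \ket{\pi(a)})/\sqrt{2}$. By~\eqref{eqn:inner-product} and
  $F(\pi,\pi) = N$, we have $\tr(\Pi \varrho_\pi) = 1/2 + \eps$.

  Let $z = x \otimes y$, where $x, y \in \CC^d$ are unit vectors. The
  vector $(z_a)_{a \in A}$ is $x_S \otimes y_S$, and the vector
  $(z_{\pi(a)})_{a \in A}$ is a rearrangement of $x_T \otimes y_T$. By the
  triangle inequality and then Cauchy--Schwarz,
  \begin{equation}\label{eqn:privacy}
  \begin{aligned}
    \bra{z} \Pi \ket{z}
    = \frac12 \sum_{a \in A} |z_a + z_{\pi(a)}|^2
    &\le \frac12 \big( \norm{x_S}\norm{y_S} + \norm{x_T}\norm{y_T} \big)^2 \\
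    &\le \frac12 \big( \norm{x_S}^2 + \norm{x_T}^2 \big)
                 \big( \norm{y_S}^2 + \norm{y_T}^2 \big)
     \le \frac12,
  \end{aligned}
  \end{equation}
  where the last step uses that $S$ and $T$ are disjoint. By convexity,
  $\tr(\Pi\sigma) \le 1/2$ for all $\sigma \in \Sep$. Therefore
  $\dtr(\varrho_\pi, \sigma) \ge \eps$, by~\eqref{eqn:distinguish}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
  The state $\omega$ is supported on the range of $Q = P^{\otimes n}$,
  which has rank $D = (2N)^n$, and $\varrho_0^{\otimes n} = Q/D$. Let
  $\bs\tau$ be an independent copy of $\bs\pi$. The trace is
  multiplicative over tensor products, so
  \begin{equation}\label{eqn:second-moment}
    D \tr(\omega^2)
    = D \E \tr\big(\varrho_{\bs\pi}^{\otimes n} \varrho_{\bs\tau}^{\otimes n}\big)
    = \E \Big[ \big( 2N \tr(\varrho_{\bs\pi} \varrho_{\bs\tau}) \big)^n \Big].
  \end{equation}
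  Hence,
  \begin{align*}
    D \tr(\omega^2)
    &= \E \Big[ \Big( 1 + \frac{4\eps^2}{N} F(\bs\pi, \bs\tau) \Big)^n \Big]
    && \text{(by~\eqref{eqn:inner-product})} \\
    &\le \E e^{F(\bs\pi, \bs\tau)/4}
    && \text{(as $1 + u \le e^u$ and $4\eps^2 n/N \le 1/4$)} \\
    &\le \exp(e^{1/4} - 1)
    && \text{(by Proposition~\ref{prop:overlap}).}
  \end{align*}
  The last quantity is $1.328\ldots < 13/9$. Proposition~\ref{prop:purity}
  now gives $4\,\dtr(\omega, \varrho_0^{\otimes n})^2 < 4/9$, which is the
  claim.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
  The range $\eps > 1/2$ is not covered by the construction
  of~\cite{BO19}, but our argument reaches it if we use more blocks. Let
  $2 \le k \le d$ and $\eps \le 1 - 1/k$. Take disjoint sets
  $S_1, \dotsc, S_k \subset [d]$ of size $\lfloor d/k \rfloor$, put
  $N = \lfloor d/k \rfloor^2$, and let $\varrho_0$ be the uniform mixture
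  of the $kN$ basis states indexed by $\bigcup_j (S_j \times S_j)$. For a
  tuple $\pi$ of bijections $\pi_j : [N] \to S_j \times S_j$, let $\Pi$
  project onto the span of the $N$ orthonormal vectors
  $k^{-1/2} \sum_j \ket{\pi_j(a)}$, $a \in [N]$, and set
  $\varrho_\pi = \Pi/N$. As in~\eqref{eqn:privacy},
  \[
    \bra{x \otimes y} \Pi \ket{x \otimes y}
    \le \frac1k \Big( \sum_j \norm{x_{S_j}} \norm{y_{S_j}} \Big)^2
    \le \frac1k,
  \]
  while $\tr(\Pi\varrho_\pi) = 1$. So $\varrho_\pi$ is $\eps$-far from
  $\Sep$. Next, write $F_{ij} = F(\tau_i^{-1}\pi_i, \tau_j^{-1}\pi_j)$ and
  $t = (k-1)n/N$. Then
  $\tr(\varrho_\pi \varrho_\tau) = (kN)^{-2} \sum_{i,j} F_{ij}$ and
  $F_{ii} = N$, so by convexity of the exponential,
  \[
    \big( kN \tr(\varrho_\pi \varrho_\tau) \big)^n
    = \Big( 1 + \frac{k-1}{N} \avg_{i \ne j} F_{ij} \Big)^n
    \le \avg_{i \ne j} e^{t F_{ij}}.
  \]
  When all the bijections are independent and uniform,
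  Proposition~\ref{prop:overlap} bounds the expectation of the right side
  by $\exp(e^t - 1)$. As before, Proposition~\ref{prop:purity}, now with
  $D = (kN)^n$, shows that a tester needs $t > 1/4$, that is,
  $n > \lfloor d/k \rfloor^2/(4(k-1))$. Thus the bound $\Omega(d^2)$ holds
  for every fixed $\eps < 1$.
\end{remark}

\end{document}
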